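\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\cF}{\mathcal F}
\newcommand{\He}{\mathsf H}
\newcommand{\proj}{\mathsf P}
\newcommand{\id}{\mathbf I}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Learning with convolution and pooling beyond kernel methods:\\ the sample complexity of efficient algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of convolution, pooling and downsampling on the sample complexity of kernel methods is known precisely. We study the same question for algorithms that learn the filters. The target is a one-layer convolutional network on Gaussian images, with a bounded number of incoherent filters of size $q$, stride $\Delta$, and global average pooling. Let $\ell$ be the first degree \emph{above two} in the Hermite expansion of the activation, so that $\ell=4$ for ReLU. At stride one, about $q$ samples suffice with unlimited computation, and kernel methods need at least $q^{\ell-1}$. We give a polynomial-time algorithm that uses about $q^{\ell/2}$ samples, and a matching lower bound for a class of estimators that contains all low-degree polynomials. Thus a single ReLU filter already has a quadratic statistical--computational gap. When the activation has a quadratic Hermite component, the threshold at stride $\Delta$ is $\max\{q,(q/\Delta)^{\ell/2}\}$. For ReLU, downsampling closes the gap at $\Delta=\sqrt q$.
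\end{abstract}

\tableofcontents

\section{Introduction}

Convolutional neural networks (CNNs) are best understood when their filters stay close to a random initialization, so that training reduces to a kernel method. Misiakiewicz and Mei \cite{MM} diagonalized the one-layer kernels that arise in this way, for uniformly random binary images, and computed their test error. With patches of size $q$ and global average pooling, kernel ridge regression fits the degree-$j$ part of the target from about $q^{j-1}$ samples, whatever the size of the image. They asked how much more is gained when the filters are learned.

A network with few filters has $O(q)$ parameters, so the potential gain is large. This paper determines how much of it is available to efficient algorithms.

Let $x\sim\mathsf N(0,\id_d)$ be a one-dimensional image with pixels indexed by $\Z_d$. Let $T$ be the cyclic shift by $\Delta$ pixels, where the stride $\Delta$ divides both $q$ and $d$. A \emph{filter} is a unit vector $w\in\R^d$ supported on $\{1,\dots,q\}$. Convolution, downsampling and global average pooling give the network
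\begin{equation}\label{eq:cnn}\tag{CNN-GP}
f(x)=\sqrt{\frac{\Delta}{d}}\ \sum_{i=1}^N a_i\sum_{k=1}^{d/\Delta}\sigma\big(\ip{T^kw_i}{x}\big).
\end{equation}
We observe $n$ independent pairs $(x_i,y_i)$ with $y_i=f(x_i)+\varepsilon_i$. The test error of an estimator $\hat f$ is $\|\hat f-f\|^2=\E_x(\hat f(x)-f(x))^2$. The architecture $(q,\Delta,\sigma)$ is known, and the filters and coefficients are not.

We take $\sigma$ to be $1$-Lipschitz, not affine, and centered under the Gaussian measure. Expand it as $\sigma=\sum_{j\ge1}\sigma_jh_j$ in orthonormal Hermite polynomials. Our results are expressed through
\[
p=\frac q\Delta,\qquad \ell=\min\{j\ge3:\sigma_j\ne0\},\qquad R_\sigma=\sum_{j\ge3}\sigma_j^2>0 .
\]
Here $p$ is the number of patches that contain a given pixel. We have $\ell=4$ for ReLU, GELU and softplus, and $\ell=3$ for $\tanh$ and for ReLU with a nonzero bias.

\subsection{Summary of main results}

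We work with \emph{regular} networks, whose shifted filters are nearly orthogonal. Random filters are regular with high probability. In this summary, sample sizes are minimax over regular networks and are given up to factors $q^{\delta}$, with $\delta>0$ arbitrarily small.

\begin{description}
\item[Learning the filters.] At stride one, a polynomial-time algorithm reaches vanishing test error from $q^{\ell/2}$ samples. No kernel method gets below the error $R_\sigma$ with fewer than $q^{\ell-1}$ samples. \emph{Feature learning lowers the exponent from $\ell-1$ to $\ell/2$.}

\item[Pooling over overlapping patches.] With unlimited computation, $q$ samples suffice. Below $q^{\ell/2}$ samples, however, the error stays at $R_\sigma$ for every estimator that is a sum of terms involving at most $q^{\gamma}$ labels each. This holds for a single filter whose shifts are orthonormal up to a negligible error. \emph{Pooling removes the Fourier phases of the filter from the linear and quadratic parts of the network, and this creates a computational gap.}

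\item[Downsampling.] If $\sigma_2\ne0$, the computational threshold at stride $\Delta$ is $\max\{q,p^{\ell/2}\}$. \emph{The gap is governed by the overlap of the patches, and it disappears at $\Delta=q^{1-2/\ell}$.}
\end{description}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Unlimited time & Efficient, stride $\Delta$ & Efficient, stride $1$ & Kernels, stride $1$\\
\hline
General $\sigma$ & $q$ & $\max\{q,(q/\Delta)^{\ell/2}\}$ & $q^{\ell/2}$ & $\ge q^{\ell-1}$\\
ReLU & $q$ & $\max\{q,(q/\Delta)^{2}\}$ & $q^{2}$ & $\ge q^{3}$\\
ReLU with bias & $q$ & $\max\{q,(q/\Delta)^{3/2}\}$ & $q^{3/2}$ & $\ge q^{2}$\\
\hline
\end{tabular}
\caption{Samples needed for vanishing test error. ``Efficient'' means a polynomial-time upper bound and a low-degree lower bound. The upper bound for $\Delta>1$ assumes $\sigma_2\neq0$. The lower bounds assume $d/\Delta\ge p^{(\ell-3)/2}$, which is automatic for $\ell\le5$.}
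\label{tab:main}
\end{table}

Table \ref{tab:main} collects these results. Two limits on their scope should be kept in mind.

\smallskip\noindent\textbf{Model of computation.} The lower bound is unconditional for the class of estimators defined in Section \ref{sec:lower}. For arbitrary polynomial-time algorithms it is evidence of hardness, in the usual low-degree sense \cite{KWB,SW}, and not a proof. Our algorithm is spectral, and we make no claim about gradient descent.

\smallskip\noindent\textbf{Data.} The pixels are Gaussian, where those of \cite{MM} are binary. The upper bounds allow any sub-exponential noise. The lower bounds use logistic noise, whose variance can be an arbitrarily small constant.

\subsection{Related work}

Convolutional and invariant kernels are analyzed in \cite{MM,MMM,Bietti,Xiao}. Outside the kernel regime, networks with non-overlapping patches can be learned by gradient methods \cite{BG}, with a sample size nearly linear in the number of parameters \cite{CG}. Goel, Klivans and Meka \cite{GKM} learn one ReLU filter with overlapping patches. Their guarantee relies on an eigenvalue bound supplied by the borders of the image, and their sample size grows polynomially with the image size. Kiani et al.\ \cite{Kiani} prove superpolynomial correlational query lower bounds for invariant networks of growing width.

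The closest work is by Waber, Piccolo, Dandi and Krzakala \cite{Waber}. They study \eqref{eq:cnn} with one full-size filter, a polynomial activation, and $p=q^{c}$ for some $c<1/2$. When $\sigma_1=\sigma_2=0$, they show that online SGD with weight sharing recovers the filter weakly at $n\approx q^{\ell-1}$. Their lower bound concerns that algorithm only. Mori and Weber \cite{MW} derive the SGD dynamics for a bounded number of positions. In both papers $p\ll\sqrt q$, where ReLU has no gap. To our knowledge, no earlier work identifies the computational sample exponent for strongly overlapping patches.

For Gaussian models with a bounded number of relevant directions, the sample complexity is governed by the information and generative exponents \cite{BGJ,DPLB,DLB}. Both equal one for ReLU. The network \eqref{eq:cnn} has $Nd/\Delta$ relevant directions, so these theories do not apply. Sums of many ridge functions without weight sharing are studied in \cite{Oko,RL}. Ren and Lee \cite{RL} use degree two to find a subspace and higher degrees to find directions inside it, as we do for $\Delta>1$. A quadratic gap is known for independent component analysis with an unstructured mixing matrix \cite{AY}. The need for higher-order spectra to identify phases is classical \cite{LR,Bendory}, and \cite{RMG} studies how SGD uses phase information.

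Our proofs borrow several ideas. Partial traces and the contraction of two third-order tensors are used in \cite{HSSS}. Rounding by repeated Gaussian contraction comes from \cite{MSS,SS}. Bounding estimation error by cumulants is due to Schramm and Wein \cite{SW}, and the dual viewpoint appears in \cite{SoW}. Measuring degree by the number of samples involved follows \cite{BBHLS,Kunisky}.

\section{Main results}

Section \ref{sec:regular} defines the class of targets. Section \ref{sec:upper} gives the statistical threshold and the algorithm, and Section \ref{sec:lower} gives the computational lower bound. Throughout, $\sigma$, the noise law and an integer $K\ge3$ are fixed, $q\to\infty$, and $5q\le d\le q^K$. The noise is centered, sub-exponential and independent of the images.

\subsection{Regular convolutional networks}\label{sec:regular}

Index the shifted filters by $\alpha=(i,k)$, and write $w_\alpha=T^kw_i$ and $a_\alpha=a_i$. Let $W$ be the matrix with columns $w_\alpha$. The class $\cF_K$ of \emph{regular} networks consists of the functions \eqref{eq:cnn} with $N\le K$, $1/K\le|a_i|\le K$, and
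\begin{equation}\label{eq:reg}
\|W\|_\op\le\log q,\qquad \max_\alpha\sum_\beta\ip{w_\alpha}{w_\beta}^2\le K,\qquad \max_{\alpha\ne\beta}|\ip{w_\alpha}{w_\beta}|\le q^{-1/K}.
\end{equation}
When $\Delta>1$ we also require $a_i>0$. We write $f_w$ for the network with the single filter $w$ and coefficient $1$, and $\cF_K^1$ for the set of regular networks of this form.

\begin{proposition}[Random filters are regular]\label{prop:random}
If $3N\le K$, then $N$ independent uniformly random filters satisfy \eqref{eq:reg} with probability $1-o(1)$.
\end{proposition}

Let $\proj_j$ be the projection on Hermite degree $j$. For a single filter,
\[
\|\proj_jf_w\|^2=\sigma_j^2\sum_k\ip{w}{T^kw}^j .
\]
On $\cF_K^1$ this equals $\sigma_j^2(1+o(1))$ uniformly in $j\ge3$. Hence $R_\sigma$ is asymptotically the error of the best quadratic approximation to $f_w$.

\subsection{Learning with unlimited and with polynomial time}\label{sec:upper}

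Without a constraint on running time, counting parameters gives the right answer.

\begin{theorem}[Statistical threshold]\label{thm:stat}
Fix $\delta>0$.
\begin{enumerate}
\item[(a)] If $n\ge q^{1+\delta}$, some estimator has $\|\hat f-f\|\to0$ in probability, uniformly over $\cF_K$.
\item[(b)] If $n\le q^{1-\delta}$ and the noise is logistic, every estimator has $\sup_{f\in\cF_K^1}\E\|\hat f-f\|^2\ge c$, for a constant $c>0$.
\end{enumerate}
\end{theorem}

Our first main result is the algorithm.

\begin{theorem}[Learning in polynomial time]\label{thm:alg}
Fix $\delta>0$, and assume $\Delta=1$ or $\sigma_2\ne0$. There is a randomized algorithm, running in time polynomial in $q$, which from
\[
n\ \ge\ q^{\delta}\max\{q,\,p^{\ell/2}\}
\]
samples returns $\hat f$ with $\|\hat f-f\|\to0$ in probability, uniformly over $f\in\cF_K$.
\end{theorem}

The proof is in Appendix \ref{app:alg}. From the degree-$\ell$ correlations we build noisy copies of a linear operator on matrices, for which the $w_\alpha w_\alpha^{\mathsf T}$ are approximate eigenvectors. Multiplying a constant number of independent copies removes most of the noise. A random contraction then singles out one shift of one filter.

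\subsection{A matching computational lower bound}\label{sec:lower}

Write $X=(x_1,\dots,x_n)$. An estimator has \emph{label degree} $D$ if
\[
\hat f(x)=\sum_{S\subseteq[n],\ |S|\le D}g_S\big(x,X;(y_i)_{i\in S}\big).
\]
The $g_S$ are arbitrary measurable functions such that $g_S(x,X;\cdot)$ is square integrable under the noise law for each $(x,X)$.

Kernel ridge regression has label degree one for every kernel, even a kernel chosen after seeing $X$. Any polynomial of degree $D$ in the data has label degree $D$. The class also allows unlimited computation on the images and arbitrary transformations of the labels.

\begin{theorem}[Lower bound]\label{thm:lower}
Let the noise be logistic with any fixed positive variance. Assume $p\ge q^{2/\ell}$ and $d/\Delta\ge p^{(\ell-3)/2}$. For every $\delta>0$ there is $\gamma>0$ with the following property. If $1\le D\le p^\gamma$ and
\[
n\ \le\ p^{\frac\ell2+\frac{\ell-2}{2D}-\delta},
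\]
then every estimator of label degree $D$ satisfies
\[
\sup_{f\in\cF_K^1}\E\|\hat f-f\|^2\ \ge\ R_\sigma-o(1).
\]
\end{theorem}

When $p<q^{2/\ell}$, Theorem \ref{thm:stat}(b) already matches Theorem \ref{thm:alg}. The three theorems therefore locate the threshold $\max\{q,p^{\ell/2}\}$ at every stride.

At stride one and $D=1$, the exponent in Theorem \ref{thm:lower} is $\ell-1$. This is the exponent found in \cite{MM} for the kernel with global pooling. It decreases to $\ell/2$ as $D$ grows. The next result shows that the error level $R_\sigma$ is exact, and that for ReLU the exponent is exact at every fixed $D$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\Delta=1$ and fix $\delta>0$ and $D\geq1$. The following expected test errors are attained uniformly over $\cF_K^1$:
\begin{enumerate}
\item[(a)] $R_\sigma+o(1)$, with label degree one, if $n\ge q^{1+\delta}$;
\item[(b)] $R_\sigma-\sigma_\ell^2+o(1)$, with label degree one, if $n\ge q^{\ell-1+\delta}$;
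\item[(c)] $R_\sigma-\sigma_4^2+o(1)$, with label degree $D$, if $\ell=4$ and $n\ge q^{2+1/D+\delta}$.
\end{enumerate}
\end{proposition}

Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}. The hard filters have a Fourier transform of modulus one and a rapidly varying random phase, so they all share the same linear and quadratic parts. Because of pooling, the degree-$j$ part couples only frequencies with $\xi_1+\dots+\xi_j=0$. We bound the advantage of any estimator by joint cumulants of such couplings. A cumulant vanishes unless its frequencies pair up into a connected graph. Each additional label adds a vertex with at least $\ell$ frequencies, up to lower-order corrections, and pairing them has probability about $q^{-\ell/2}$. This must be compensated by the $n$ choices of the label.

\paragraph{Local pooling.} The architecture of \cite{MM} averages over windows of length $\omega$ before downsampling, and lets the readout depend on position. If $\Delta$ divides $\omega$, a constant readout gives a multiple of \eqref{eq:cnn} with stride \emph{one}. The lower bound $q^{\ell/2}$ then applies to any class containing these networks. Downsampling therefore does not close the gap when it is preceded by such a pooling step.

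\section{Discussion and Future Work}

In the kernel regime, pooling over overlapping patches saves samples when the target is invariant. For algorithms that learn the filters, the same structure in the target is what makes the problem hard. It neutralizes the first two Hermite coefficients, which are the ones that make a single neuron easy to learn.

Several questions remain. We do not know whether gradient descent on a CNN can reach $q^{\ell/2}$. Our lower bound is minimax, and it does not settle the complexity of a uniformly random filter, whose power spectrum carries some information about its phases. It would also be useful to treat two-dimensional images, and to find the threshold for local pooling with an unknown position-dependent readout.

\appendix

\section{Details from the main text}

\subsection{Notations and standard facts}

Constants $C,c>0$ may depend on $\sigma,K,\delta$ and the noise law, and may change from line to line. An unmarked norm is the Euclidean, Frobenius or $L^2$ norm. All statements are for large $q$.

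The shift $T$ acts on a tensor by acting on each factor. The \emph{pooled} tensor is
\[
\overline B=\sqrt{\Delta/d}\,\sum_{k=1}^{d/\Delta}T^kB,\qquad\text{so that}\qquad \ip{\overline A}{\overline B}=\sum_k\ip{T^kA}{B}.
\]
For $v\in\R^d$, $W_v$ is the matrix with columns $T^kv$. We use the following facts. For the first three, see \cite{Janson}.

\begin{enumerate}
\item[(F1)] There is a linear map $\He_j$ from tensors of order $j$ to polynomials of Hermite degree $j$ such that $\He_j(v^{\otimes j})(x)=h_j(\ip vx)$ for unit $v$, and $\E[\He_j(A)\He_j(B)]=\ip{\sym A}{\sym B}$. It satisfies $\E\,\He_j(B)(x+z)=\ip{B}{z^{\otimes j}}/\sqrt{j!}$. In particular, $\proj_jf_w=\sigma_j\He_j(\overline{w^{\otimes j}})$.
\item[(F2)] A polynomial $g$ of degree $j$ has $\|g\|_{L^r}\le(r-1)^{j/2}\|g\|$ for $r\ge2$.
\item[(F3)] Let $u,u'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $1/2$. If $g,g'$ contain only Hermite degrees above $J$, then $|\E\,g(u)g'(u')|\le2^{-J}\|g\|\|g'\|$.
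\item[(F4)] For independent centered symmetric $d\times d$ matrices $Y_i$ \cite{Tropp},
\[
\E\Big\|\sum Y_i\Big\|_\op\le C\sqrt{\log d}\,\Big\|\sum\E Y_i^2\Big\|_\op^{1/2}+C\log d\,\big(\E\max_i\|Y_i\|_\op^2\big)^{1/2}.
\]
For a centered Gaussian symmetric matrix $Y$, the matrix Khintchine inequality gives $\E\|Y\|_\op\le C\sqrt{\log d}\,\|\E Y^2\|_\op^{1/2}$.
\end{enumerate}

Every $f\in\cF_K$ is centered and $O(\log q)$-Lipschitz. By Gaussian concentration, $f(x)$ is sub-Gaussian with parameter $O(\log q)$.

\subsection{Proof of Proposition \ref{prop:random}}

A larger stride only removes columns from $W$, so take $\Delta=1$. Let $\hat w(\xi)=\sum_tw_te^{-2\pi it\xi}$. The singular values of $W_w$ are the numbers $|\hat w(j/d)|$, and each is sub-Gaussian with constant parameter. Each $\ip{w_\alpha}{w_\beta}$ with $\alpha\ne\beta$ is a centered $2$-Lipschitz function of the filters. Concentration on the sphere and a union bound give the first and third conditions.

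For the second condition, $\sum_k\ip w{T^kw}^2=\int_0^1|\hat w|^4$ has mean
\[
1+\sum_{0<|k|<q}\frac{q-|k|}{q(q+2)}\le2 .
\]
Its gradient has squared norm at most $16\int|\hat w|^6$, which has bounded mean. The Poincar\'e inequality on the sphere gives variance $O(1/q)$. So with probability $1-o(1)$, $\int|\hat w_i|^4\le3$ for all $i$. Then $\sum_k\ip{w_i}{T^kw_j}^2=\int|\hat w_i|^2|\hat w_j|^2\le3$ for all $i,j$. \qed

\subsection{Proof of Theorem \ref{thm:stat}}

\begin{lemma}\label{lem:select}
Let $f\in\cF_K$ and $n\ge q$. Let $\mathcal G$ be a fixed family of centered $O(\log q)$-Lipschitz functions with $\log|\mathcal G|\le nq^{-c}$. With probability $1-o(1)$, the least-squares fit $\hat g\in\mathcal G$ satisfies $\|\hat g-f\|^2\le\min_{g\in\mathcal G}\|g-f\|^2+o(1)$.
\end{lemma}

\begin{proof}
Up to a term independent of $g$, the empirical loss is
\[
\frac1n\sum_i(g-f)^2(x_i)-\frac2n\sum_i\varepsilon_i(g-f)(x_i).
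\]
The summands of the first term are sub-exponential with parameter $O(\log^2q)$. Given the noise, the second term is centered and sub-Gaussian with parameter $O(\|\varepsilon\|\log q/n)$, and $\|\varepsilon\|^2=O(n)$ with high probability. Bernstein's inequality and a union bound show that the display equals $\|g-f\|^2+o(1)$ uniformly in $g$.
\end{proof}

For (a), the map from the $O(q)$ parameters to $f\in L^2$ is $\mathrm{poly}(q)$-Lipschitz. So $\cF_K$ contains a $q^{-1}$-net of size $e^{O(q\log q)}$, and Lemma \ref{lem:select} applies to it.

For (b), regular filters have spherical measure at least $1/2$. For fixed $w$, the filters $w'$ with $\max_k|\ip w{T^kw'}|>1/(2K)$ have measure at most $e^{-cq}$. Hence there are $e^{cq}/2$ regular filters whose pairwise correlations are all at most $1/(2K)$. For two of them,
\[
\Big|\sum_k\ip w{T^kw'}^\ell\Big|\le\frac1{2K}\big\langle\overline{w^{\otimes2}},\overline{w'^{\otimes2}}\big\rangle\le\frac12,
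\]
and therefore $\|f_w-f_{w'}\|^2\ge\sigma_\ell^2-o(1)$. The logistic log-density has a bounded second derivative. The Kullback--Leibler divergence between the two data sets is thus at most $Cn\|f_w-f_{w'}\|^2\le Cn\log^2q=o(q)$. Fano's inequality concludes. \qed

\section{The polynomial-time algorithm}\label{app:alg}

We split the data into a constant number of batches. In this appendix, $n$ denotes the size of one batch. Let $I$ be an interval of $3q$ pixels, and let $I'$ be the interval of $5q$ pixels with the same center. Let $P,P'$ be the corresponding coordinate projections.

\subsection{Pooled correlations}

When $\sigma_j\ne0$, each batch defines a linear functional on tensors of order $j$:
\[
\hat m_j(B)=\frac1{n\sigma_j}\sum_{i=1}^ny_i\,\He_j(\overline B)(x_i).
\]
It is invariant under permutations of the factors of $B$.

\begin{lemma}\label{lem:pool}
Let $f\in\cF_K$, and let $A,B$ be fixed tensors.
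\begin{enumerate}
\item[(a)] $\hat m_j(B)$ has mean $\sum_\alpha a_\alpha\ip{w_\alpha^{\otimes j}}B$ and variance at most $q^{o(1)}\|\overline B\|^2/n$.
\item[(b)] $\|\overline{v\otimes A}\|\le\|W_v\|_\op\|A\|$. In particular, $\|\overline{e_i\otimes A}\|\le\|A\|$.
\item[(c)] Let $\Pi$ be an orthogonal projection that commutes with $T$ and has rank at most $K$ on each complex eigenspace of $T$. Then
\[
\sum_{i\in I'}\|\Pi e_i\|^2\le5Kp,\qquad\sum_{i\in I'}\|\overline{\Pi e_i\otimes A}\|^2\le5Kp\|A\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The mean follows from (F1). By Cauchy--Schwarz and (F2), $\E[y^2\He_j(\overline B)^2]\le C\log^2q\,\|\overline B\|^2$.

(b) The pooled tensor is the image under $W_v\otimes\id$ of $\sqrt{\Delta/d}\sum_ke_k\otimes T^kA$, which has norm $\|A\|$.

(c) Let $r_z\le K$ be the rank of $\Pi$ on the eigenspace with eigenvalue $z$, a $(d/\Delta)$-th root of unity. The diagonal of $\Pi T^k$ is $\Delta$-periodic, so
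\[
\sum_{i\in I'}\ip{T^k\Pi e_i}{\Pi e_i}=\frac{5q}d\sum_zr_zz^k .
\]
Taking $k=0$ gives the first bound. Next, $\ip{T^kA}A=\sum_zs_zz^k$ with $s_z\ge0$ and $\sum_zs_z=\|A\|^2$. Multiplying the two expansions and summing over $k$ gives $5p\sum_zr_zs_{\bar z}\le5Kp\|A\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}

Take batches of size $n=\lceil q^{\delta/2}\max\{q,p^{\ell/2}\}\rceil$. Each step uses fresh batches, and we condition on the success of the earlier steps.

\step{Step 1. Reducing the dimension by a factor $\Delta$.}
We construct $\Pi$ as in Lemma \ref{lem:pool}(c) with
\begin{equation}\label{eq:Pi}
\|(\id-\Pi)W\|_\op\le q^{-c}.
\end{equation}
If $\Delta=1$, take $\Pi=\id$. Otherwise, set $\hat S_{ab}=\hat m_2(e_a\otimes e_b)$ when $a,b$ are at cyclic distance less than $q$, and $\hat S_{ab}=0$ otherwise. This symmetric matrix commutes with $T$. Its mean is $S=\sum_\alpha a_\alpha w_\alpha w_\alpha^{\mathsf T}\succeq WW^{\mathsf T}/K$.

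Write $\hat S=n^{-1}\sum_iY_i$, with one term per sample. For $v\in\R^d$, let $v^{(a)}$ be its restriction to the pixels at distance less than $q$ from $a$. The second-moment bound in Lemma \ref{lem:pool}(a), together with (b), gives
\[
\E\|Y_iv\|^2\le q^{o(1)}\sum_a\|v^{(a)}\|^2\le q^{1+o(1)}\|v\|^2 .
\]
On each eigenspace of $T$, $Y_i$ acts by a $\Delta\times\Delta$ matrix. Its entries have the form $y_i\He_2(\overline{e_a\otimes v})/\sigma_2$ with $\|v\|^2\le2p$. By (F2), $(\E\max_i\|Y_i\|_\op^2)^{1/2}\le q^{o(1)}\Delta\sqrt p\le q^{1+o(1)}$. Now (F4) shows that $\|\hat S-S\|_\op\le q^{-c}$ with probability $1-o(1)$.

On each eigenspace of $T$, let $\Pi$ project on the top $\min\{K,\Delta\}$ eigenvectors of $\hat S$. Make these choices compatible with complex conjugation, so that $\Pi$ is real. Since $S$ has rank at most $K$ on each eigenspace, Weyl's inequality gives $(\id-\Pi)S(\id-\Pi)\preceq2\|\hat S-S\|_\op\id$. This proves \eqref{eq:Pi}.

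\step{Step 2. A noisy operator on matrices.}
Let $\lambda_\alpha=a_\alpha$ if $\ell$ is even, and $\lambda_\alpha=a_\alpha^2$ if $\ell$ is odd. On $\R^{I\times I}$ define
\[
\LL(A)=\sum_\alpha\lambda_\alpha\,(w_\alpha^{\mathsf T}Aw_\alpha)\,Pw_\alpha w_\alpha^{\mathsf T}P .
\]
From at most two batches we construct a self-adjoint operator $\hat\LL$ such that
\begin{equation}\label{eq:noise}
\E\|(\hat\LL-\LL)A\|^2\le\eta^2\|A\|^2\quad\text{for every fixed }A,\qquad\eta=q^{-c}.
\end{equation}

Write $\ell=r+2s$ with $r\in\{3,4\}$. For indices in $I'$, set
\[
\hat\Theta_{i_1\dots i_r}=\hat m_\ell\big(\Pi e_{i_1}\otimes\dots\otimes\Pi e_{i_r}\otimes(\Pi P'\Pi)^{\otimes s}\big).
\]
This symmetric tensor has mean $\Theta=\sum_\alpha\mu_\alpha b_\alpha^{\otimes r}$, where $b_\alpha=P'\Pi w_\alpha$ and $\mu_\alpha=a_\alpha\|b_\alpha\|^{2s}$. Let $\Xi=\hat\Theta-\Theta$. For a fixed tensor $B$ of order $r-1$, let $\Xi(B)\in\R^{I'}$ be the contraction of $\Xi$ with $B$. Since $\|\Pi P'\Pi\|^2\le5Kp$, Lemma \ref{lem:pool} gives
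\begin{equation}\label{eq:Xi}
\E\|\Xi(B)\|^2\le\nu p\,\|\Pi^{\otimes(r-1)}B\|^2,\qquad\nu=\frac{q^{o(1)}p^s}n\le q^{-\delta/3}p^{-r/2}.
\end{equation}
Taking $B=e_j\otimes A$ and summing over $j$, we get, for $A$ of order $r-2$,
\begin{equation}\label{eq:Xi2}
\sum_{j\in I'}\E\|\Xi(e_j\otimes A)\|^2\le C\nu p^2\|A\|^2 .
\end{equation}

If $r=4$, let $\hat\LL(A)=P\,\hat\Theta(\cdot,\cdot,A)\,P$. By \eqref{eq:Xi2}, its variance is at most $q^{-c}\|A\|^2$.

If $r=3$, take an independent copy $\hat\Theta'$ and let $\hat\LL(A)=\sum_{i\in I'}P\hat\Theta_iA\hat\Theta_i'P$, where the subscript $i$ denotes a matrix slice. The slices are symmetric, so $\hat\LL$ is self-adjoint. Before applying $P$, its fluctuation is
\[
\sum_i\Xi_iA\hat\Theta_i'+\sum_i\Theta_iA\Xi_i' .
\]
Applying \eqref{eq:Xi} column by column gives $\E\|\sum_i\Xi_iC_i\|^2\le\nu p\sum_i\|C_i\|^2$ for fixed matrices $C_i$. Also $\sum_i\|\Theta_iv\|^2\le C\|W\|_\op^6\|v\|^2$, and \eqref{eq:Xi2} gives $\E\sum_i\|\Xi_i'v\|^2\le C\nu p^2\|v\|^2$. The variance is therefore at most $\nu p(q^{o(1)}+C\nu p^2)\|A\|^2\le q^{-c}\|A\|^2$.

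It remains to bound the bias. In both cases
\[
\E\hat\LL=(P\Pi W)^{\otimes2}\operatorname{diag}(\theta_{\alpha\beta})\big((P\Pi W)^{\otimes2}\big)^{\mathsf T},
\]
where $\theta_{\alpha\beta}=\mu_\alpha\mathbf 1_{\alpha=\beta}$ if $r=4$, and $\theta_{\alpha\beta}=\mu_\alpha\mu_\beta\ip{b_\alpha}{b_\beta}$ if $r=3$. These coefficients are bounded. By \eqref{eq:Pi}, replacing $P\Pi W$ by $PW$ costs $q^{-c}$ in operator norm. After this replacement, only shifts whose support meets $I$ contribute. Such shifts are supported in $I'$, so \eqref{eq:reg} and \eqref{eq:Pi} give $\theta_{\alpha\beta}=\lambda_\alpha\mathbf 1_{\alpha=\beta}+O(q^{-c})$ for them. Hence $\|\E\hat\LL-\LL\|_\op\le q^{-c}$, and \eqref{eq:noise} follows.

\step{Step 3. Denoising.}
By \eqref{eq:reg}, the Gram matrix of the $w_\alpha w_\alpha^{\mathsf T}$ has row sums at most $K$, and so has operator norm at most $K$. Thus $\|\LL\|_\op\le K^3$. The rank of $\LL$ is $O(p)$, so its Hilbert--Schmidt norm satisfies $\|\LL\|_\HS^2\le Cp$.

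Call a shift \emph{inner} if it is supported in $I$. Each filter has at least $2p$ inner shifts. Since $\sum_{\beta\ne\alpha}\ip{w_\alpha}{w_\beta}^4\le Kq^{-2/K}$, an inner shift satisfies
\begin{equation}\label{eq:eig}
\|\LL(w_\alpha w_\alpha^{\mathsf T})-\lambda_\alpha w_\alpha w_\alpha^{\mathsf T}\|\le K^3q^{-1/K}.
\end{equation}

For a constant $t$, let $\Lambda=\hat\LL_t\cdots\hat\LL_1$ be a product of independent copies, and put $\mathcal E=\Lambda-\LL^t$. Expand $\mathcal E$ into $2^t-1$ words in $\LL$ and the errors $\hat\LL_j-\LL$. By \eqref{eq:noise} and self-adjointness, multiplying on either side by an independent error multiplies the mean squared Hilbert--Schmidt norm by at most $\eta^2$. Build each word outward from a factor $\LL$, or from the identity if it has no such factor. This gives
\begin{equation}\label{eq:words}
\E\|\mathcal E\|_\HS^2\le C(\eta^2p+\eta^{2t}q^2).
\end{equation}
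Choose $t$ with $\eta^{t-1}\le1/q$. Then $\|\mathcal E\|_\HS^2\le\eta p$ with probability $1-o(1)$.

\step{Step 4. Selecting one shift.}
Let $G\in\R^{I\times I}$ have independent standard Gaussian entries. Put $\mathcal M(A)=\sym\Lambda(A)$ and $\Sigma=\E_G\,\mathcal M(G)^2$. The algorithm can compute $\Sigma$. We have
\[
\sum_{\alpha\text{ inner}}\Big(\|\mathcal E(w_\alpha w_\alpha^{\mathsf T})\|^2+\E_G\|\sym(\mathcal EG)\,w_\alpha\|^2\Big)\le(K+\log^2q)\|\mathcal E\|_\HS^2=o(p).
\]
Moreover, $\LL^t(G)=\sum_\beta g_\beta Pw_\beta w_\beta^{\mathsf T}P$ for a centered Gaussian vector $(g_\beta)$ with covariance at most $C\id$. For inner $\alpha$, it follows that $\E_G\|\LL^t(G)w_\alpha\|^2\le C\sum_\beta\ip{w_\beta}{w_\alpha}^2\le C$. Together with \eqref{eq:eig}, this shows that every filter has an inner shift $w=w_\alpha$ such that, with $\lambda=\lambda_\alpha$,
\[
\|\mathcal M(ww^{\mathsf T})-\lambda^tww^{\mathsf T}\|=o(1),\qquad w^{\mathsf T}\Sigma w\le C_1 .
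\]
Here $C_1$ depends only on $K$ and $t$.

Fix a small constant $\rho>0$. Set $Q=(\id+\rho^2\Sigma/C_1)^{-1/2}$ and $\mathcal B(A)=Q\mathcal M(A)Q$. Then
\[
\|Qw-w\|^2\le w^{\mathsf T}(\id-Q^2)w\le\rho^2,\qquad\E_G\,\mathcal B(G)^2\preceq Q\Sigma Q\preceq C_1\rho^{-2}\id .
\]
Decompose $G=g\,ww^{\mathsf T}+G^\perp$, where $g$ is standard Gaussian and independent of $G^\perp$. The variance bound above also holds for $\mathcal B(G^\perp)$. By (F4), $\|\mathcal B(G^\perp)\|_\op\le C\rho^{-1}\sqrt{\log q}$ with probability at least $1/2$.

For any constant $C_2$, the event $g\ge C_2\sqrt{\log q}$ has probability $q^{-O(1)}$. If $C_2$ is large and both events occur, then
\[
\big\|\mathcal B(G)/(g\lambda^t)-ww^{\mathsf T}\big\|_\op\le4\rho .
\]
Let $u$ be the leading unit eigenvector of $\mathcal B(G)$, with eigenvalues ordered by modulus. Then $\|uu^{\mathsf T}-ww^{\mathsf T}\|\le C_0\rho$ for an absolute constant $C_0$. We draw polynomially many matrices $G$ and record every $u$. With probability $1-o(1)$, the list contains such a $u$ for every filter.

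\step{Step 5. Refinement.}
Take a fresh copy $\hat\LL$, and replace each $u$ by the leading eigenvector of $\hat A=\sym\hat\LL(uu^{\mathsf T})$. Consider one successful $u$ for each filter, and put $A=\LL(uu^{\mathsf T})$. By \eqref{eq:noise}, $\|\hat A-A\|\le\sqrt\eta$ with probability at least $1-\eta$.

If $\rho$ is small in terms of $K$, then \eqref{eq:eig} gives $\|\hat A-\lambda ww^{\mathsf T}\|\le|\lambda|/5$, and $\ip uw^2\ge9/10$. All eigenvalues of $\hat A$ other than the leading one then have modulus at most $|\lambda|/5$. On the other hand,
\[
\|Aw-\lambda\ip uw^2w\|=\Big\|\sum_{\beta\ne\alpha}\lambda_\beta\ip u{w_\beta}^2\ip{w_\beta}wPw_\beta\Big\|\le K^2q^{-1/K}\log^2q .
\]
Hence the leading eigenvector of $\hat A$ is within $q^{-c}$ of $\pm w$.

\step{Step 6. Building the predictor.}
Project both signs of each eigenvector on the convex set $\{v\in\R^I:\|W_v\|_\op\le\log q\}$, which contains every inner shift. Discard the results of norm below $1/2$, and normalize the others. The new list contains, for each filter, a vector $v$ within $q^{-c}$ of one of its shifts $w$. All its members satisfy $\|W_v\|_\op\le2\log q$.

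For $j\ge2$, telescoping and Lemma \ref{lem:pool}(b) give $\|\overline{v^{\otimes j}-w^{\otimes j}}\|\le2\log q\,\min\{j\|v-w\|,2\}$. Since $\sum_jj\sigma_j^2=\|\sigma'\|^2\le1$,
\[
\|\proj_{\ge2}(f_v-f_w)\|^2\le8\log^2q\,\|v-w\|=o(1).
\]
The linear part $\proj_1f$ lies in the $\Delta$-dimensional space of $T$-invariant linear functions. Empirical correlations with an orthonormal basis give an estimate $\hat f_1$ with mean squared error $q^{o(1)}\Delta/n=o(1)$.

Finally, consider all functions $\hat f_1+\sum_{i=1}^Ka_i'\,\proj_{\ge2}f_{v_i}$ with $v_i$ in the list and $a_i'\in q^{-1}\Z\cap[-K,K]$. There are polynomially many of them, they are $O(\log q)$-Lipschitz, and one is within $o(1)$ of $f$. Lemma \ref{lem:select} on a last batch completes the proof. Every step is linear algebra or a convex projection in polynomial dimension, and inverse-polynomial accuracy suffices. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

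Let $\Gamma_j=\sum_k(T^kw)^{\otimes j}$, and let $\Gamma_j(i)$ be its slice with first index $i$. Shift invariance gives, for every $i$,
\begin{equation}\label{eq:slice}
\proj_jf_w=\sigma_j\He_j\big(\overline{e_i\otimes\Gamma_j(i)}\big).
\end{equation}
The slice is supported on a known set of at most $(2q)^{j-1}$ entries. By Lemma \ref{lem:pool}, estimating them with $\hat m_j$ gives an estimate of $\proj_jf_w$ that is linear in the labels and has error $q^{j-1+o(1)}/n$. Using $j=1,2$ proves (a), and adding $j=\ell$ proves (b). Degrees with $\sigma_j=0$ are skipped.

For (c), run Steps 2 and 3 with $\Pi=\id$, $t=D$ and batches of size $\lceil q^{2+1/D+\delta/2}\rceil$. Now $\hat\LL$ is unbiased and linear in the labels, and \eqref{eq:noise} holds with $\eta^2=q^{2+o(1)}/n$. So $\Lambda$ has label degree $D$, and \eqref{eq:words} gives $\E\|\Lambda-\LL^D\|_\HS^2=o(q)$.

As a tensor of order four, $\LL^D=\sum_\alpha A_\alpha\otimes\LL^{D-1}(A_\alpha)$, where $A_\alpha=Pw_\alpha w_\alpha^{\mathsf T}P$. Restrict the first index to the middle third $I_0$ of $I$. Only inner shifts then contribute. By \eqref{eq:eig} and the Gram bound of Step 3, the restriction is within squared distance $O(q^{1-2/K})$ of that of $\Gamma_4$. Thus $\E\sum_{i\in I_0}\|\Lambda(i)-\Gamma_4(i)\|^2=o(q)$. Insert $\Lambda(i)$ in \eqref{eq:slice} and average over the $q$ indices $i\in I_0$. This estimates $\proj_4f_w$ with error $o(1)$, and we add the estimator from (a). \qed

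\section{The lower bound}\label{app:lower}

For random elements $A_0,\dots,A_V$ of Hilbert spaces, the joint cumulant is
\[
\kappa(A_0,\dots,A_V)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{b\in\pi}\E\bigotimes_{i\in b}A_i .
\]
The sum is over partitions of $\{0,\dots,V\}$, and the tensor factors are put back in their original order. The absolute values of the coefficients sum to at most $(V+1)^{V+1}$. The cumulant is multilinear, and it vanishes if its arguments split into two independent nonempty families. All cumulants below are taken over the random filter.

\subsection{Proof of Theorem \ref{thm:lower}}

It suffices to treat $\Delta=1$. For a general stride, place the filters constructed below on the multiples of $\Delta$ and condition on all other pixels. This gives the stride-one problem with $(p,d/\Delta)$ in place of $(q,d)$. Since $p\ge q^{2/\ell}$, the image size remains polynomial in $p$, and the filters remain regular.

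We may assume $\delta\le1$. Let $\gamma>0$ be small in terms of $\delta$ and $\ell$, and set
\[
M=\lceil q^\gamma\rceil\ge D,\qquad J=M^8,\qquad H=M^{21},\qquad m=2\lfloor q/M^7\rfloor,\qquad\varrho=M^{30}/q .
\]
We call a quantity \emph{negligible} if it is $O(e^{-M^2})$. The noise density is $\psi(y)=1/(4\tau\cosh^2(y/2\tau))$, which satisfies $|(\log\psi)'|\le1/\tau$.

\step{Step 1. A random filter with flat spectrum.}
Attach a phase $\phi_j$ to each \emph{knot} $j=0,\dots,m/2$. Set $\phi_j=0$ for $j\le H$ and for $j=m/2$. Let the other phases be independent and uniform on the circle. Let $\vartheta_j\in(-\pi,\pi]$ be congruent to $\phi_{j+1}-\phi_j$ modulo $2\pi$. On the \emph{cell} $[j/m,(j+1)/m]$ define
\[
\Phi(\xi)=\exp\big(i\phi_j+i\vartheta_j\chi(m\xi-j)\big),\qquad\chi(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}} .
\]
Extend $\Phi$ to $\R/\Z$ by letting $\Phi(-\xi)$ be the complex conjugate of $\Phi(\xi)$.

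The function $\Phi$ is smooth. Cauchy's estimate for $e^{i\vartheta\chi}$, on discs of radius $c\min\{t,1-t\}$, gives $|\Phi^{(r)}|\le(Cm)^r(r!)^2$. Integrating by parts and optimizing over $r$, the $k$-th Fourier coefficient of $\Phi$ is $O(e^{-c\sqrt{|k|/m}})$.

Let $w^\circ\in\R^d$ have discrete Fourier transform $(\Phi(k/d))_k$. Let $w$ be its restriction to $q$ consecutive pixels centered at the origin, normalized. Translating a filter does not change its network, so this support is allowed. The decay above gives $\|w-w^\circ\|_1\le e^{-M^3}$.

The matrix $U$ with rows $T^kw^\circ$ is orthogonal and fixes the constant vector. Hence $f_w\in\cF_K^1$, and
\[
f_0:=\proj_{\le2}f_{w^\circ}=\frac{\sigma_1}{\sqrt d}\sum_kx_k+\frac{\sigma_2}{\sqrt{2d}}(\|x\|^2-d)
\]
does not depend on the phases. Subtracting $f_0$ from the labels and from the estimator preserves label degree. So we may take the target to be $F_w=f_w-f_0$. With $\tilde\sigma=\sigma-\sigma_1h_1-\sigma_2h_2$, define
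\[
F^\circ_w(x)=\frac1{\sqrt d}\sum_k\tilde\sigma\big((Ux)_k\big),\qquad\text{so that}\qquad|F_w(x)-F^\circ_w(x)|\le e^{-M^3}\|x\| .
\]
The summands of $F_w^\circ$ are independent, centered and sub-exponential. Therefore $\|F_w\|^2=R_\sigma+o(1)$, and for each fixed $r$, uniformly in $w$,
\begin{equation}\label{eq:exp}
\E_xe^{r|F_w|}+\E_xe^{r|F_w^\circ|}\le C_r .
\end{equation}
We will bound the risk averaged over $w$.

\step{Step 2. Reduction to cumulants.}
Fix $X$ and the test image $x_0$. Let $\mathbb Q$ be the law under which the labels are independent with density $\psi$. Given $w$, the true law has density $\prod_iL_i$ with respect to $\mathbb Q$, where
\[
L_i=\frac{\psi(y_i-F_w(x_i))}{\psi(y_i)},\qquad L_i^{\pm1}\le e^{|F_w(x_i)|/\tau}.
\]
For $S\subseteq[n]$, put
\[
\kappa_S=\kappa\big(F_w(x_0),(L_i)_{i\in S}\big),\qquad u_S=\kappa_S\prod_{i\in S}L_i^{-1},\qquad u=\sum_{|S|\le D}u_S .
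\]
For $i\in S$, integrating $\kappa_S$ against $\psi(y_i)\,dy_i$ replaces $L_i$ by the constant $1$, and so gives zero. Consequently the $u_S$ are orthogonal under the true law.

For the same reason, if $g$ depends only on the labels in $S'$, then $\E[u_Sg]=0$ unless $S\subseteq S'$. When $|S'|\le D$, the moment--cumulant identity then gives
\[
\E[ug]=\E_{\mathbb Q}\Big[g\sum_{S\subseteq S'}\kappa_S\,\E_w\prod_{i\in S'\setminus S}L_i\Big]=\E_{\mathbb Q}\Big[g\,\E_w\Big(F_w(x_0)\prod_{i\in S'}L_i\Big)\Big]=\E[F_w(x_0)g].
\]
So an estimator of label degree $D$ has $\E(F_w(x_0)-\hat f(x_0))^2\ge\E F_w(x_0)^2-\E u^2$.

From now on, $\E_{\mathbb Q}$ also averages over the images. We have shown that
\begin{equation}\label{eq:risk}
\E\|\hat f-F_w\|^2\ge R_\sigma-o(1)-\sum_{|S|\le D}\E_{\mathbb Q}[\kappa_S^2\,\Omega_S],\qquad\Omega_S=\E_w\prod_{i\in S}L_i^{-1}.
\end{equation}
Fix $S$ and write $V=|S|$. The samples are independent under $\mathbb Q$. So \eqref{eq:exp} gives $\|\kappa_S\|_{L^4}\le(C(V+1))^{V+1}$ and $\|\Omega_S\|_{L^r}\le C_r^V$. For fixed $\theta\in(0,1)$, H\"older's inequality yields
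\begin{equation}\label{eq:holder}
\E_{\mathbb Q}[\kappa_S^2\Omega_S]\le(\E_{\mathbb Q}\kappa_S^2)^{1-\theta}\big(\E_{\mathbb Q}[\kappa_S^2\Omega_S^{1/\theta}]\big)^\theta\le(C_\theta M^2)^{V+1}(\E_{\mathbb Q}\kappa_S^2)^{1-\theta}.
\end{equation}

\step{Step 3. Replacing likelihood ratios by exponentials.}
We have $1/\psi(y)=\tau(e^{y/\tau}+2+e^{-y/\tau})$. For $|\operatorname{Re}\zeta|<1/\tau$,
\[
\int e^{\zeta y}\psi(y-a)\,dy=e^{\zeta a}\,\frac{\pi\tau\zeta}{\sin\pi\tau\zeta}.
\]
Applying Plancherel's identity to each of the three terms of $1/\psi$ gives
\[
\int\frac{\psi(y-a)\psi(y-b)}{\psi(y)}\,dy=\int e^{\zeta a}e^{\bar\zeta b}\,\mu(d\zeta).
\]
Here $\mu$ is a finite positive measure with exponential tails, carried by the lines $\operatorname{Re}\zeta\in\{0,\pm1/(2\tau)\}$.

Let $\mathcal H=L^2(\mu\otimes\mathsf N(0,\id_d))$ and $A_w(\zeta,x)=e^{\zeta F_w(x)}$. Then $\|A_w\|\le C$, and the $A_w$ have the same pairwise inner products as the likelihood ratios. The norm of a cumulant depends only on these inner products, so
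\[
\E_{\mathbb Q}\kappa_S^2=\|\kappa(F_w,A_w,\dots,A_w)\|^2,
\]
with $V$ copies of $A_w$.

\step{Step 4. Removing high Hermite degrees.}
We replace $F_w$ and $A_w$ by
\[
F_w'=\proj_{\le J}F_w^\circ,\qquad A_w'=\mathbf 1_{|\zeta|\le M^3}\,\proj_{\le J}e^{\zeta F_w^\circ}.
\]
Let $R_w$ be either of the two remainders. It has bounded norm, and we claim that for independent filters $w,w'$,
\begin{equation}\label{eq:rem}
\E|\ip{R_w}{R_{w'}}|\quad\text{is negligible.}
\end{equation}

Passing from $F_w$ to $F_w^\circ$ and discarding $|\zeta|>M^3$ are negligible changes in norm. For $|\zeta|\le M^3$, let $\varphi(t)=e^{\zeta\tilde\sigma(t)/\sqrt d}$, and let $c_0$ be its Gaussian mean. Since $\operatorname{Re}\zeta$ is bounded,
\begin{equation}\label{eq:phi}
|c_0|\le1+C/d,\qquad\|\varphi-1\|\le CM^3/\sqrt d,\qquad\|\varphi-1-\zeta\tilde\sigma/\sqrt d\|\le CM^6/d .
\end{equation}
Expand $\prod_k\varphi(z_k)$ into the orthogonal terms $g_B=c_0^{d-|B|}\prod_{k\in B}(\varphi(z_k)-c_0)$, for $B\subseteq\Z_d$. Those with $|B|>M^7$ have total squared norm at most $C\sum_{r>M^7}(CM^6)^r/r!$, which is negligible. The others satisfy $\sum_B\|g_B\|\le C(d+1)^{M^7/2}$.

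Let $U',\Phi'$ correspond to $w'$. An entry of $UU'^{\mathsf T}$ is an average over frequencies of $\Phi(\xi)\Phi'(-\xi)e^{2\pi ik\xi}$. In a cell with two random knots, $\E\Phi(\xi)=0$. So, given $w'$, the entry has mean at most $\varrho$ in modulus. Changing one phase changes it by at most $C/m$. By the bounded differences inequality, all entries are at most $1/(2M^7)$ in modulus, except with negligible probability.

On that event, (F3) applies to $(Ux)_B$ and $(U'x)_{B'}$ whenever $|B|,|B'|\le M^7$. The degrees above $J$ in these terms thus contribute at most $C2^{-J}(d+1)^{M^7}$ to the inner product, which is negligible. The same argument applies to $F_w^\circ$, with $|B|=1$. This proves \eqref{eq:rem}.

Now replace the $V+1$ arguments of the cumulant one at a time. Each resulting error term contains a factor $\E_w[R_w\otimes\cdots]$, whose squared norm is at most $C^V\E|\ip{R_w}{R_{w'}}|$. As $V\le M$, the total change in norm is at most
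\begin{equation}\label{eq:trunc}
(C(V+1))^{V+2}e^{-M^2/2}\le q^{-\ell(V+1)}.
\end{equation}

\step{Step 5. Expansion in pooled tensors.}
Let $Z_j=\overline{(w^\circ)^{\otimes j}}$, a tensor of norm one. For a list $\mathbf j=(j_1,\dots,j_r)$ of positive integers, put $Z_{\mathbf j}=Z_{j_1}\otimes\dots\otimes Z_{j_r}$ and $|\mathbf j|=\sum_aj_a$.

Let $\mathsf c(z)=\E[\varphi(G)e^{zG-z^2/2}]$ for a standard Gaussian $G$. By \eqref{eq:phi}, uniformly on the complex unit disc,
\[
\log\mathsf c(z)=\frac\zeta{\sqrt d}\sum_{j\ge\ell}\frac{\sigma_jz^j}{\sqrt{j!}}+O(M^6/d).
\]
Write $\log\mathsf c(z)=\log c_0+d^{-1/2}\sum_{j\ge1}\beta_jz^j$. Cauchy's estimate gives $|\beta_j|\le\beta_j^*$, where
\[
\beta_j^*=CM^6/\sqrt d\quad(j<\ell),\qquad\beta_j^*=CM^3\quad(j\ge\ell).
\]
For small $z\in\R^d$,
\[
\E_xe^{\zeta F_w^\circ(x+z)}=\prod_k\mathsf c\big((Uz)_k\big)=c_0^d\exp\Big(\sum_{j\ge1}\beta_j\ip{Z_j}{z^{\otimes j}}\Big).
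\]
Comparing Taylor coefficients with (F1) gives
\[
\proj_{\le J}e^{\zeta F_w^\circ}=c_0^d\sum_{r\ge0}\frac1{r!}\sum_{\substack{\mathbf j=(j_1,\dots,j_r)\\|\mathbf j|\le J}}\beta_{j_1}\cdots\beta_{j_r}\sqrt{|\mathbf j|!}\ \He_{|\mathbf j|}(Z_{\mathbf j}).
\]
Here $|c_0|^d\le C$ and $\sqrt{|\mathbf j|!}\le M^{4|\mathbf j|}$. Each term is therefore the image of $Z_{\mathbf j}$ under a deterministic linear map into $\mathcal H$, of norm at most $(C/r!)\prod_a\beta_{j_a}^*M^{4j_a}$. Likewise, $F_w'=\sum_{\ell\le j\le J}\sigma_j\He_j(Z_j)$.

\step{Step 6. Summation.}
Expand $\kappa(F_w',A_w',\dots,A_w')$ by multilinearity, and apply Proposition \ref{prop:diagram} below to each term. Define
\[
s_0=\sum_{j\le2}\beta_j^*M^{4j},\qquad s_1=\sum_{j\ge3}\beta_j^*M^{9j}\varrho^{(j-2)/4}.
\]
Only lists with an entry $j\ge3$ contribute. Summing over them, each copy of $A_w'$ gives a factor at most $C\varrho^{1/2}e^{s_0}(e^{s_1}-1)$.

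The assumption $d\ge q^{(\ell-3)/2}$ implies $d^{-1/2}\le\varrho^{(\ell-3)/4}$. For small $\gamma$ we thus have $s_0\le1$ and $s_1\le CM^{9\ell+6}\varrho^{(\ell-2)/4}\le1$. The argument $F_w'$ gives a factor at most $\sum_{j\ge\ell}M^{5j}\varrho^{(j-2)/4}\le CM^{5\ell}\varrho^{(\ell-2)/4}$. Hence
\[
\|\kappa(F_w',A_w',\dots,A_w')\|\le(V+1)^{V+1}\,CM^{5\ell}\varrho^{(\ell-2)/4}\big(CM^{9\ell+6}\varrho^{\ell/4}\big)^V .
\]
Together with \eqref{eq:trunc}, this gives
\[
\E_{\mathbb Q}\kappa_S^2\le M^{C_\ell(V+1)}\,q^{1-\ell/2-V\ell/2},
\]
where $C_\ell$ depends only on $\ell$.

Choose $\gamma$ and $\theta$ small in terms of $\delta$ and $\ell$. By \eqref{eq:holder}, the sets of size $V$ contribute to the sum in \eqref{eq:risk} at most
\[
n^Vq^{1-\ell/2-V\ell/2+\delta(V+1)/4}\le q^{(\ell/2-1)(V/D-1)-\delta V+\delta(V+1)/4}.
\]
This is at most $q^{-1/4}$ for $V=0$, and at most $q^{-\delta V/2}$ for $1\le V\le D$. The sum is $o(1)$, which proves the theorem. \qed

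\subsection{Auxiliary result: cumulants of pooled tensors}

\begin{proposition}\label{prop:diagram}
Let $0\le V\le M$. Let $\mathbf j_0,\dots,\mathbf j_V$ be lists with $|\mathbf j_i|\le J$, where $\mathbf j_0$ consists of one entry, at least $3$. If some list has no entry $j\ge3$, then $\kappa(Z_{\mathbf j_0},\dots,Z_{\mathbf j_V})=0$. Otherwise,
\[
\|\kappa(Z_{\mathbf j_0},\dots,Z_{\mathbf j_V})\|\le(V+1)^{V+1}\varrho^{V/2}\prod_{j\ge3}M^{5j}\varrho^{(j-2)/4},
\]
where the product runs over all entries $j\ge3$ of all the lists.
\end{proposition}

\begin{proof}
The unit tensors $Z_1=d^{-1/2}\mathbf 1$ and $Z_2=d^{-1/2}\id$ are deterministic. This gives the first claim, and lets us delete all entries $j\le2$. Call each remaining entry $j$ a \emph{vertex} with $j$ \emph{legs}. Let $\mathsf v$ be the number of vertices and $E$ the number of legs. Then $E\le(M+1)J\le M^{10}$, so $E^2\le H$.

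\step{Step 1. Passing to frequencies.}
In the Fourier basis, $Z_j$ has entries
\[
d^{-(j-1)/2}\,\mathbf 1\{\xi_1+\dots+\xi_j=0\}\prod_a\Phi(\xi_a),\qquad\xi_a\in d^{-1}\Z/\Z .
\]
Give each leg $e$ a random frequency $\xi_e$. At each vertex the frequencies are uniform subject to having sum zero, and different vertices are independent. Let $Y_i$ be the product of $\Phi(\xi_e)$ over the legs of the $i$-th list. Then
\[
\|\kappa(Z_{\mathbf j_0},\dots,Z_{\mathbf j_V})\|^2=\E_\xi|\kappa(Y_0,\dots,Y_V)|^2\le(V+1)^{2(V+1)}\,\mathbb P_\xi\big(\kappa(Y_0,\dots,Y_V)\ne0\big).
\]
Since $E\le M^{10}$ and $E/2-\mathsf v=\sum_j(j-2)/2$, it suffices to prove
\begin{equation}\label{eq:prob}
\mathbb P_\xi\big(\kappa(Y_0,\dots,Y_V)\ne0\big)\le E^E\varrho^{E/2-\mathsf v+V}.
\end{equation}

\step{Step 2. Pairing the legs.}
Fix frequencies for which the cumulant is nonzero. Write $|\xi|$ for the distance from $\xi$ to $\Z$. Assign each leg to a cell containing $|\xi_e|$, so that $\Phi(\xi_e)$ depends only on the two knots of that cell. Group the legs into \emph{clusters} by the equivalence relation generated by sharing a knot. Different clusters depend on disjoint sets of phases. Within a cluster, the values $|\xi_e|$ differ by at most $E/m$.

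A cluster is \emph{free} if all its knots carry random phases. Its legs satisfy $H/m<|\xi_e|<1/2$, so each has a well-defined sign. The legs of all other clusters are \emph{pinned}, and satisfy
\begin{equation}\label{eq:pinned}
|\xi_e|\le(H+E)/m\quad\text{or}\quad|\xi_e|\ge1/2-E/m .
\end{equation}

Adding an angle $t$ to all the phases of a free cluster preserves their law. It also multiplies the cumulant by $e^{itk}$, where $k$ is the number of positive legs in the cluster minus the number of negative ones. So $k=0$, and we can pair positive with negative legs inside every free cluster. Paired legs satisfy
\begin{equation}\label{eq:pair}
|\xi_e+\xi_{e'}|\le E/m .
\end{equation}
The pairs are the edges of a multigraph on the vertices, with loops allowed. Among all such pairings, choose one with the fewest connected components. Call a component \emph{closed} if it has at most one pinned leg.

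\step{Step 3. There are at most $\mathsf v-V$ closed components.}
Suppose that all the legs of some set of vertices, except one, are paired among themselves. Summing the zero-sum conditions and using \eqref{eq:pair}, the remaining leg has $|\xi_e|\le E^2/m\le H/m$. That leg is therefore pinned, and $\Phi(\xi_e)=1$.

This has two consequences for a closed component. First, its pinned leg, if there is one, contributes the constant $1$. Second, it has no bridge. Indeed, one side of a bridge would contain no pinned leg, and the leg of the bridge on that side would have to be pinned.

Suppose a closed component shares a free cluster with another component. Choose an edge of each in that cluster, and exchange their negative legs. Removing the first edge leaves the closed component connected. Removing the second leaves at most two pieces, and each contains an endpoint of that edge. The two new edges attach all pieces to the closed component. The number of components decreases, which contradicts our choice of pairing.

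Now form one group of vertices from each closed component, and one more from all remaining vertices, if there are any. Different groups depend on disjoint sets of phases. Link two groups when they contain vertices from the same list. The resulting graph is connected, because otherwise $Y_0,\dots,Y_V$ would split into two independent families.

A list with $r$ vertices accounts for at most $r-1$ edges of a spanning tree of this graph. So the number of groups is at most $1+\mathsf v-(V+1)=\mathsf v-V$.

\step{Step 4. The probability of a given pairing.}
Fix a partial pairing of the legs, and regard the unpaired legs as pinned. We bound the probability that all constraints \eqref{eq:pinned} and \eqref{eq:pair} hold. If one leg of a constraint is uniform given the other, the constraint has probability at most $C(H+E)/m\le\varrho$.

In each component choose a rooted spanning tree. At each non-root vertex, mark the leg that leads to its parent. At the root, mark any leg and drop the one constraint that involves it. The unmarked legs are independent and uniform, and each marked leg is determined by the other legs of its vertex.

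Reveal children before parents, and reveal the marked leg last at each vertex. In every remaining constraint, the leg revealed last is unmarked. It is therefore uniform given everything revealed before it, so each remaining constraint costs a factor $\varrho$.

A component with $E'$ legs, of which $s$ are pinned, has $(E'+s)/2-1$ remaining constraints. This is at least $E'/2-1$, and at least $E'/2$ if the component is not closed. A pairing with at most $\mathsf v-V$ closed components thus has probability at most $\varrho^{E/2-\mathsf v+V}$. There are at most $E^E$ partial pairings, and a union bound gives \eqref{eq:prob}.
\end{proof}

\end{document}
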